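\documentclass[letterpaper, 11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm, algorithmicx, algpseudocode}
\usepackage[margin=1.4in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A short proof of the space bounds for the frequency negative moments and other decreasing streaming sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be the frequency vector of a stream and let $g$ be nonnegative and nonincreasing.
Braverman and Chestnut showed that the space needed to $(1\pm\epsilon)$-approximate $\sum_{f_d\neq0}g(|f_d|)$ is determined, up to $\epsilon^{-1}$ and logarithmic factors, by the value $\sigma$ of an optimization problem, and that a universal sketch achieves their upper bound.
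We give a short proof of both of their bounds.
The idea is to apply the definition of $\sigma$ to a sample of the stream: a sample that is too large to store must have a large sum.
It therefore suffices to keep the densest sample that fits in memory.
The proof needs neither an estimator for the number of distinct elements nor \textsc{Count Sketch}, and it saves a factor of $\log n$ in the turnstile model.
\end{abstract}

\section{Introduction}

A \emph{turnstile stream} is a list of updates $(d,\delta)\in[n]\times\Z$ to a vector in $\Z^n$ that starts at zero.
The update $(d,\delta)$ adds $\delta$ to coordinate $d$, and the vector $f$ that remains at the end is the \emph{frequency vector}.
The stream is \emph{insertion-only} if $\delta$ is always $1$.
We write $M\geq n$ for a bound on the absolute values that the coordinates take along the way.
An algorithm reads the updates in order and must approximate a sum
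\[g(f):=\sum_{d\in\supp(f)}g(|f_d|)\]
in as little memory as it can.
Here $g$ is nonnegative and nonincreasing.
The leading examples are the frequency negative moments $F_p$, for which $g(x)=x^p$ with $p<0$.

Braverman and Chestnut~\cite{BC} characterized the space complexity of all such sums.
Their characterization consists of a lower bound and a nearly matching algorithm, and this paper gives a simpler proof of each.
Beyond textbook facts, the only result that we quote is the communication lower bound for disjointness, on which the original proof also rests.

Section~\ref{sec:results} states the two bounds and Section~\ref{sec:background} compares our proof with earlier work.
Section~\ref{sec:moments} works out the negative moments.
The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}.
Section~\ref{sec:computing} and Appendix~\ref{app:details} cover the implementation.

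\subsection{Preliminaries}\label{sec:prelim}

The model is that of~\cite{BC}.
Fix $2\leq n\leq m$ and let $\calF=\{f\in\Z^n:\|f\|_1\leq m\}$.
A stream is \emph{valid} if its frequency vector is in $\calF$.
Notice that setting some coordinates of a vector in $\calF$ to zero leaves it in $\calF$.

Call $g:\Z\to\R_{\geq0}$ \emph{decreasing} if $g(0)=0$, $g(-x)=g(x)$, and $g(1)\geq g(2)\geq\cdots$.
We exclude the zero function and rescale so that $g(1)=1$; thus $0\leq g\leq1$.
Let $0<\epsilon\leq1/2$.\footnote{This is the range in the definition of universality in~\cite{BC}. Any constant below $1$ could replace $1/2$, at the cost of changing the constants in Section~\ref{sec:lower}. The lower bound does need some such restriction: if $g(x)=1/n$ for $x\geq2$, $m\geq2n$, and $\epsilon=1-n^{-2}$, then $\sigma=n$, yet $1/n$ is a correct answer whenever $f\neq0$.}
A \emph{$(1\pm\epsilon)$-approximation algorithm} must, on each valid stream, return a number within $\epsilon g(f)$ of $g(f)$ with probability at least $2/3$.
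A sketch is \emph{universal} for a set of pairs $(g,\epsilon)$ if this guarantee can be met for each pair in the set by looking only at the sketch.

Space is measured in the worst case over valid streams and random choices.
Values of $g$ come from an oracle and are not charged to the algorithm.
The parameters $n$ and $m$ are known in advance.
Our turnstile algorithm uses a number $R\geq\max_d|f_d|$ with $\log R=O(\log M)$.
If $M$ is given as a promise, take $R=M$.
Otherwise take $R=m$: when $m=\|f\|_1$, as is assumed in~\cite{BC}, we have $m\leq nM\leq M^2$, and when $m$ is only an upper bound the worst valid stream has $M\geq m$.

\subsection{Our results}\label{sec:results}

Both bounds are expressed through the parameter of Braverman and Chestnut,
\begin{equation}\label{eq:sigma}
\sigma=\sigma(\epsilon,g,m,n):=\max\{|\supp(f)|:f\in\calF,\ g(f)\leq\epsilon^{-1}\}.
\end{equation}
A unit vector is feasible, so $1\leq\sigma\leq n$.
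All implied constants in this paper are absolute.

\begin{theorem}[{\cite[Theorem 1]{BC}}]\label{thm:lower}
For every decreasing $g$, a $(1\pm\epsilon)$-approximation algorithm that makes $k$ passes over an insertion-only stream needs $\Omega(\sigma/k)$ bits.
\end{theorem}

The upper bound comes from Algorithm~\ref{alg:main}, which is the classical adaptive sampler~\cite{Flajolet,GT}.
It halves the sampling rate until at most $t$ items remain.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State Let $\ell=\lceil\lg n\rceil$ and draw $h:[n]\to\{0,1\}^\ell$ with uniform, pairwise independent values.
\State For $0\leq i\leq\ell$, define \emph{level $i$} to be the vector $f^{[i]}$ with $f^{[i]}_d=f_d$ if $h(d)$ begins with $i$ zeros, and $f^{[i]}_d=0$ otherwise.
\State Let $I$ be the least $i$ with $|\supp(f^{[i]})|\leq t$, and fail if there is none. The sketch is the pair $(I,f^{[I]})$.
\State Output $2^Ig(f^{[I]})$.
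\end{algorithmic}
\caption{Approximating $g(f)$ with room for $t$ items.}
\label{alg:main}
\end{algorithm}

\begin{theorem}[{cf.\ \cite[Theorem 2]{BC}}]\label{thm:upper}
For every decreasing $g$, there is a one-pass $(1\pm\epsilon)$-approximation algorithm that uses $O(\epsilon^{-1}\sigma\log n\log M)$ bits on turnstile streams and $O(\epsilon^{-1}\sigma\log M)$ bits on insertion-only streams.
Its sketch is universal for the pairs $(g',\epsilon')$ with $g'$ decreasing and $\sigma(\epsilon',g',m,n)/\epsilon'\leq\sigma/\epsilon$.
\end{theorem}

The bounds in~\cite{BC} are slightly larger, namely $O(\epsilon^{-1}\sigma\log^2n\log M)$ and $O(\epsilon^{-1}\sigma\log M+\log^2n)$.

The analysis uses a single property of the capacity $t$:
\begin{equation}\label{eq:heavy}
\text{every $x\in\calF$ with $|\supp(x)|>t$ has $g(x)\geq400\,\epsilon^{-2}$.}
\end{equation}
A sampled sum of terms in $[0,1]$ is accurate once its mean is a large multiple of $\epsilon^{-2}$.
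Property~\eqref{eq:heavy} says that the algorithm halves the rate only when the sampled sum is that large.
The size of the support of $f$ plays no role in the algorithm or in its analysis.

\subsection{Background}\label{sec:background}

The study of streaming sums goes back to Alon, Matias, and Szegedy~\cite{AMS}, and the closest work to ours is of course~\cite{BC}.
Later, Braverman, Chestnut, Woodruff, and Yang~\cite{BCWY} classified nearly all functions of one variable, on the coarser scale of subpolynomial space.
Wang~\cite{Wang} gives a recent account of universal sketches, in which the method for decreasing functions is to combine $L^0$ samplers with an estimate of $|\supp(f)|$.

The algorithm of~\cite{BC} aims for a sampling rate of about $\sigma/(\epsilon|\supp(f)|)$.
That rate is unknown while the stream is being read, and most of the proof is spent on this difficulty.
The algorithm tries $O(\log n)$ rates, recovers each sample with \textsc{Count Sketch}~\cite{CCF}, and chooses among them with the distinct elements estimator of Kane, Nelson, and Woodruff~\cite{KNW}.
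One must then show that the chosen sample is small enough to be recovered.
The insertion-only bound needs a second hashing scheme and a tail bound for sums of geometric variables, in order to control the number of counters alive at all of the rates together.
None of these steps appears here.
Our sample is small by definition, the insertion-only algorithm holds one level at a time, and the turnstile algorithm holds one residue modulo a prime for each level.

We keep from~\cite{BC} the rescaled pairwise independent sample as the estimator.
Lemma~\ref{lem:heavy} below, which we prove directly, is a coarse special case of their Lemma~3.
They apply their lemma to $f$, at an accuracy that depends on $f$, whereas we apply ours to the sample.
The stream in our lower bound is also theirs.
We simplify that argument by writing down the large frequency explicitly, which replaces their pigeonhole lemma, and by padding the sets to a fixed size, a standard device that makes the threshold independent of the players' inputs.

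The algorithmic tools are old.
Adaptive sampling is due to Wegman and was analyzed by Flajolet~\cite{Flajolet}.
Its pairwise independent form, and the idea of summing Chebyshev's inequality over the levels, come from the work of Gibbons and Tirthapura~\cite{GT} on distinct elements; see also~\cite{BJKST}.
Choosing a level according to whether sparse recovery succeeds is familiar from $L^0$ sampling~\cite{JST}, as is testing for sparsity with a polynomial fingerprint~\cite{CF}.
Our contribution is the observation that, through~\eqref{eq:heavy}, these elementary tools prove the whole upper bound.

\section{The frequency negative moments}\label{sec:moments}

We illustrate the results with $g(x)=|x|^p$ for $x\neq0$, where $p<0$.
Let $w(\alpha)=\alpha^{\frac{-1}{1-p}}m^{\frac{-p}{1-p}}$, which is the solution of $w^{1-p}m^p=\alpha^{-1}$.

For $1\leq s\leq n$, a vector with $s$ nonzero coordinates, all equal to $\lfloor m/s\rfloor\geq m/(2s)$, has $F_p\leq(2s)^{1-p}m^p$.
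Hence $\sigma\geq\min\{n,\lfloor w(\epsilon)/2\rfloor\}$.
In the other direction, Jensen's inequality shows that every vector in $\calF$ with $s$ nonzero coordinates has $F_p\geq s^{1-p}m^p$.
Hence \eqref{eq:heavy} holds with $t=\min\{n,\lceil w(\epsilon^2/400)\rceil\}$.
Theorem~\ref{thm:lower}, along with Proposition~\ref{prop:correct} and Lemma~\ref{lem:implement} below, now gives the following.

\begin{corollary}
For $p<0$, a one-pass $(1\pm\epsilon)$-approximation of $F_p$ needs $\Omega(\min\{n,\epsilon^{\frac{-1}{1-p}}m^{\frac{-p}{1-p}}\})$ bits.
On insertion-only streams $O(\epsilon^{\frac{-2}{1-p}}m^{\frac{-p}{1-p}}\log M)$ bits suffice, and on turnstile streams $O(\log n)$ times as many suffice.
\end{corollary}

Checking \eqref{eq:heavy} directly has lowered the exponent of $1/\epsilon$ from the $\frac{2-p}{1-p}$ of \cite[Corollary 1]{BC} to $\frac{2}{1-p}$.
For $p=-1$, the sample has $O(\epsilon^{-1}m^{1/2})$ items rather than $O(\epsilon^{-3/2}m^{1/2})$.

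\section{The lower bound for decreasing streaming sums}\label{sec:lower}

We use the theorem of Kalyanasundaram and Schnitger~\cite{KS}, see also Razborov~\cite{Razborov}: if Alice holds $A\subseteq[s]$ and Bob holds $B\subseteq[s]$, then any randomized protocol that decides whether $A\cap B=\emptyset$, with error at most $1/3$ on every input, exchanges $\Omega(s)$ bits in the worst case.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $y=\lfloor2m/\sigma\rfloor\geq1$.
A maximizer of \eqref{eq:sigma} has at most $\sigma/2$ coordinates that exceed $2m/\sigma$ in absolute value.
Each of its other nonzero coordinates contributes at least $g(y)$ to a sum that is at most $\epsilon^{-1}$, so
\begin{equation}\label{eq:y}
\epsilon\,\sigma\,g(\lfloor2m/\sigma\rfloor)\leq2.
\end{equation}

One bit is needed just to tell the empty stream from a single insertion, so assume that $\sigma\geq20$ and let $s=\lfloor\sigma/20\rfloor$.
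Given $A,B\subseteq[s]$, Alice pads her set to size $s$ with elements of $\{s+1,\ldots,2s\}$ and Bob pads his with elements of $\{2s+1,\ldots,3s\}$.
This does not change $r=|A\cap B|$.

Alice inserts $y$ copies of each of the $2s$ items in $[3s]\setminus A$, and then Bob inserts one copy of each item in $B$.
The stream is valid because $3s\leq n$ and its length is at most $3sy\leq m$.
Its frequency vector $f$ has $r$ coordinates equal to $1$, $s-r$ equal to $y+1$, and $s+r$ equal to $y$.
Therefore
\[g(f)=V+r\big(1+g(y)-g(y+1)\big),\qquad\text{where }V=s\big(g(y)+g(y+1)\big).\]
By \eqref{eq:y}, $\epsilon V\leq2\epsilon sg(y)\leq1/5$.
If $r=0$, a $(1\pm\epsilon)$-approximation is at most $V+1/5$.
If $r\geq1$, then $g(f)\geq V+1$ and the approximation is at least $(1-\epsilon)(V+1)\geq V+3/10$.

The number $V$ does not depend on $A$ or $B$.
So the players decide disjointness by running the algorithm, which takes $2k-1$ transfers of its memory, and comparing the output with $V+1/4$.
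The memory must have $\Omega(s/k)=\Omega(\sigma/k)$ bits.
\end{proof}

\section{Correctness of the algorithm}\label{sec:upper}

We show first that \eqref{eq:heavy} makes the algorithm correct, and then that it holds with $t=O(\sigma/\epsilon)$.

\begin{proposition}\label{prop:correct}
If $t$ satisfies \eqref{eq:heavy} and $f\in\calF$, then Algorithm~\ref{alg:main} outputs a $(1\pm\epsilon)$-approximation to $g(f)$ with probability at least $4/5$.
\end{proposition}
\begin{proof}
Write $G=g(f)$ and $G_i=g(f^{[i]})$.
Pairwise independence and $0\leq g\leq1$ give
\[E\,G_i=2^{-i}G\qquad\text{and}\qquad\mathrm{Var}(2^iG_i)\leq2^i\sum_dg(f_d)^2\leq2^iG.\]
Let $j\geq0$ be the least integer with $2^{-j}G\leq40\,\epsilon^{-2}$.
Since $G\leq n\leq2^\ell$, we have $j\leq\ell$.

The sample $f^{[j]}$ is itself in $\calF$, so \eqref{eq:heavy} and Markov's inequality give
\[P\big(|\supp(f^{[j]})|>t\big)\leq P\big(G_j\geq400\,\epsilon^{-2}\big)\leq\frac1{10}.\]
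Level $0$ is exact, as $G_0=G$.
If $j\geq1$, then $\epsilon^2G>40\cdot2^{j-1}$ by the minimality of $j$, and Chebyshev's inequality gives
\[P\big(|2^iG_i-G|>\epsilon G\text{ for some }i\leq j\big)\leq\sum_{i=1}^j\frac{2^i}{\epsilon^2G}<\frac{2^{j+1}}{40\cdot2^{j-1}}=\frac1{10}.\]
Outside of these two events, the algorithm stops at a level $I\leq j$ and every such level is accurate.
\end{proof}

\begin{lemma}\label{lem:heavy}
Every $t\geq1000\,\sigma/\epsilon$ satisfies \eqref{eq:heavy}.
\end{lemma}
\begin{proof}
Let $x\in\calF$ have more than $t$ nonzero coordinates.
As $\sigma+1\leq2\sigma$, its support contains $\lfloor500/\epsilon\rfloor\geq400/\epsilon$ disjoint blocks of size $\sigma+1$.
The restriction of $x$ to a block is in $\calF$, so by \eqref{eq:sigma} each block contributes more than $1/\epsilon$ to $g(x)$.
\end{proof}

It remains to compute the sketch from the stream.
This step does not involve $g$, and it is carried out in Appendix~\ref{app:details}.

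\begin{lemma}\label{lem:implement}
For every integer $t\geq1$, Algorithm~\ref{alg:main} can be run in one pass with $O(t\log M)$ bits on an insertion-only stream.
On a turnstile stream it can be run in one pass with $O(t\log n\log M)$ bits and an additional error probability of at most $1/10$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $t=\lceil1000\,\sigma/\epsilon\rceil$.
Lemma~\ref{lem:implement} gives the space bounds, and with Lemma~\ref{lem:heavy} and Proposition~\ref{prop:correct} it gives success probability at least $4/5-1/10>2/3$.
The sketch is built from $t$ without consulting $g$ or $\epsilon$.
The same $t$ satisfies the hypothesis of Lemma~\ref{lem:heavy} for each pair $(g',\epsilon')$ in the statement, so $2^Ig'(f^{[I]})$ is a $(1\pm\epsilon')$-approximation to $g'(f)$ with the same probability guarantee.
\end{proof}

\section{Computing $\sigma$}\label{sec:computing}

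To choose $t$ it is enough to have an upper bound on $\sigma$ that is tight to within a constant.
Braverman and Chestnut find one with $O(\log m)$ evaluations of $g$, and inequality \eqref{eq:y} gives another way.
Let $\tau$ be the largest $s\in[n]$ with $\epsilon sg(\lfloor2m/s\rfloor)\leq2$.
The left side is nondecreasing in $s$, so binary search finds $\tau$ with $O(\log n)$ evaluations.
By \eqref{eq:y}, $\sigma\leq\tau$.
The vector with $\lfloor\tau/2\rfloor$ coordinates equal to $\lfloor2m/\tau\rfloor$, and the rest zero, is feasible in \eqref{eq:sigma}.
Thus $\sigma\leq\tau\leq2\sigma+1$.

\begin{thebibliography}{99}

\bibitem{AMS}
N.~Alon, Y.~Matias, and M.~Szegedy.
The space complexity of approximating the frequency moments.
In \emph{STOC}, pages 20--29, 1996.

\bibitem{BJKST}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, D.~Sivakumar, and L.~Trevisan.
Counting distinct elements in a data stream.
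In \emph{RANDOM}, pages 1--10, 2002.

\bibitem{BC}
V.~Braverman and S.~R. Chestnut.
Universal sketches for the frequency negative moments and other decreasing streaming sums.
In \emph{APPROX/RANDOM}, LIPIcs 40, pages 591--605, 2015.
Statement numbers refer to arXiv:1408.5096.

\bibitem{BCWY}
V.~Braverman, S.~R. Chestnut, D.~P. Woodruff, and L.~F. Yang.
Streaming space complexity of nearly all functions of one variable on frequency vectors.
In \emph{PODS}, 2016. arXiv:1601.07473.

\bibitem{CCF}
M.~Charikar, K.~Chen, and M.~Farach-Colton.
Finding frequent items in data streams.
In \emph{ICALP}, pages 693--703, 2002.

\bibitem{CF}
G.~Cormode and D.~Firmani.
A unifying framework for $\ell_0$-sampling algorithms.
\emph{Distributed and Parallel Databases}, 32(3):315--335, 2014.

\bibitem{Flajolet}
P.~Flajolet.
On adaptive sampling.
\emph{Computing}, 43(4):391--400, 1990.

\bibitem{GT}
P.~B. Gibbons and S.~Tirthapura.
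Estimating simple functions on the union of data streams.
In \emph{SPAA}, pages 281--291, 2001.

\bibitem{JST}
H.~Jowhari, M.~Sa\u{g}lam, and G.~Tardos.
Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems.
In \emph{PODS}, pages 49--58, 2011.

\bibitem{KS}
B.~Kalyanasundaram and G.~Schnitger.
The probabilistic communication complexity of set intersection.
\emph{SIAM J. Discrete Math.}, 5(4):545--557, 1992.

\bibitem{KNW}
D.~M. Kane, J.~Nelson, and D.~P. Woodruff.
An optimal algorithm for the distinct elements problem.
In \emph{PODS}, pages 41--52, 2010.

\bibitem{Razborov}
A.~A. Razborov.
On the distributional complexity of disjointness.
\emph{Theoret. Comput. Sci.}, 106(2):385--390, 1992.

\bibitem{Wang}
D.~Wang.
Harmonic decomposition in data sketches.
arXiv:2403.15366, 2024.

\end{thebibliography}

\appendix

\section{Details of the algorithm}\label{app:details}

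\begin{proof}[Proof of Lemma~\ref{lem:implement}]
Identify $\{0,1\}^\ell$ with the field of order $2^\ell$ and $[n]$ with a subset of it.
Let $h(d)=ad+b$ for independent uniform field elements $a$ and $b$.
These values are uniform and pairwise independent, and $h$ takes $O(\log n)$ bits to store.

\medskip\noindent\emph{Insertion-only streams.}
Keep a current level $i$, initially $0$, and a counter for each item seen so far whose hash begins with $i$ zeros.
Whenever there are more than $t$ counters, increase $i$ and discard those that no longer qualify, failing if $i$ passes $\ell$.
Supports only grow, so every abandoned level has more than $t$ items at the end of the stream.
The levels are nested, so no update to a surviving item has been missed.
The final state is therefore $(I,f^{[I]})$.
At most $t+1$ items and counters are held at any time, each of $O(\log M)$ bits.

\medskip\noindent\emph{Turnstile streams.}
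Let $R$ be as in Section~\ref{sec:prelim}, and let $\calC$ be the set of vectors in $\{-R,\ldots,R\}^n$ with at most $t$ nonzero coordinates.
Each is described by $t$ index--value pairs, so $|\calC|\leq(3nR)^t$.
Let $K=10n(\ell+1)(3nR)^t$, and fix a prime $q$ with $K<q\leq2K$.
Draw $z$ uniformly modulo $q$, independently of $h$, and define the fingerprint
\[\varphi(x)=\sum_{d=1}^nx_dz^d\bmod q.\]
Maintain $\varphi(f^{[i]})$ for $0\leq i\leq\ell$; the update $(d,\delta)$ adds $\delta z^d$ at each level $i$ such that $h(d)$ begins with $i$ zeros.
After the stream, for $i=0,1,\ldots,\ell$ in turn, search for an $x\in\calC$ with $\varphi(x)=\varphi(f^{[i]})$.
Return the first pair $(i,x)$ that is found, and fail if there is none.

Fix $h$.
If $x\in\calC$ and $x\neq f^{[i]}$, then $\varphi(x-f^{[i]})$ is a polynomial in $z$ of degree at most $n$, and it is nonzero modulo $q$ because $q>2R$.
It vanishes with probability at most $n/q$.
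So the probability of any false match, at any level, is at most $(\ell+1)|\calC|n/q\leq1/10$.
Without a false match, the search at level $i$ succeeds exactly when $|\supp(f^{[i]})|\leq t$, and it then finds $f^{[i]}$.
Thus the result is $(I,f^{[I]})$.

A residue modulo $q$ takes $O(t\log M)$ bits, as does a member of $\calC$.
The algorithm holds $\ell+O(1)$ of these at a time, including during the search.
\end{proof}

The final search takes exponential time, which Theorem~\ref{thm:upper}, like its counterpart in~\cite{BC}, does not restrict.
If time matters, the usual algebraic method of sparse recovery fits in the same space: for each level $x$, keep the $2t$ power sums $\sum_dx_dd^k$, $0\leq k<2t$, modulo a sufficiently large prime of $O(\log M)$ bits, decode them as Reed--Solomon syndromes, and check the result with one fingerprint modulo that prime.

\end{document}
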